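# Generic and worst-case convergence rates of the alternating proximal gradient algorithm for low-rank and mix-sparse matrix decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence rate of the alternating proximal gradient algorithm APGP for low-rank and mix-sparse decomposition depends on a Kurdyka–Łojasiewicz (KŁ) exponent $\theta$ that has not been determined. We show that $\theta=1/2$ at all critical points for almost every data matrix, so that APGP converges linearly from every initial point. In the worst case, the two sparse penalties behave very differently. With the $\ell_{2,0}$ penalty alone, $\theta=1/2$ at every local minimizer. With the $\ell_0$ penalty, $1/(1-\theta)$ can be $2^{\Omega(n^2)}$ at a global minimizer of an $n\times n$ problem, and APGP attains the corresponding sublinear rate. This order is optimal for every rational Schatten exponent.

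**Keywords:** Low-rank and mix-sparse decomposition; Schatten quasi-norm; KŁ exponent; convergence rate; orthogonal completion

**Mathematics Subject Classification:** 90C26, 65K05, 15A83

## 1. Introduction

This paper is concerned with the decomposition model of Zhang, Wang and Wang [1]:

$$
\min_{L,S\in\mathbb R^{m\times n}}\ \mathcal M(L,S):=\frac{\varrho}{2}\|D-L-S\|_F^2+\lambda_1\|L\|_p^p+\lambda_2\|S\|_0+\lambda_3\|S\|_{2,0}.\tag{1.1}
$$

Here $0<p<1$ and $\|L\|_p^p=\sum_i\sigma_i(L)^p$, while $\|S\|_0$ and $\|S\|_{2,0}$ count nonzero entries and nonzero columns. All parameters are positive, except that we also allow the group-sparse case $\lambda_2=0$.

The APGP algorithm of [1] converges to a critical point. By [1, Theorem 3.5], the rate is linear if the KŁ exponent $\theta$ at the limit is at most $1/2$, and it is $O(k^{-(1-\theta)/(2\theta-1)})$ otherwise. The value of $\theta$ is left unspecified. We ask: *does mixing the $\ell_0$ penalty into the group-sparse model change this exponent, and by how much?*

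Results for vectors suggest that it should not. Hu et al. [4] proved that every local minimizer of $\ell_p$-regularized least squares has quadratic growth. Wu, Pan and Bi [5] obtained the exponent $1/2$ for a class of zero-norm composite quadratic functions.

For matrices, Bi, Tao and Pan [6] obtained the exponent $1/2$ for factorized models under a restricted condition number assumption. KŁ-based analyses of Schatten quasi-norm models appear in [7–9]. Zhou and So [10] showed that the Lipschitz error bound can fail for nuclear norm regularization. The generic results of [11] perturb the objective linearly in all variables. They do not cover a perturbation of $D$ alone, which has no effect on $L$ along the support of $S$. To our knowledge, neither the generic nor the worst-case exponent was known for Schatten-$p$ least squares.

Our contributions are the following.

1. For almost every $D$, the exponent is $1/2$ at all critical points (Theorem 3.1). The result extends to Schatten-$p$ least squares with an arbitrary measurement operator, without any isometry, incoherence or complementarity assumption.
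2. If $\lambda_2=0$, the exponent is $1/2$ at every local minimizer, for every $D$ (Theorem 3.2). If $\lambda_2>0$, one corrupted entry can already destroy this property (Example 4.1).
3. If $\lambda_2>0$ and $p$ is rational, the worst value of $1/(1-\theta)$ over $n\times n$ problems is $2^{\Theta(n^2)}$ (Theorems 3.3 and 3.7). The lower bound holds for all $p\in(0,1)$. For large $\lambda_2$ it occurs at a global minimizer and is attained by APGP.

The lower bound uses repeated squaring, a classical source of large Łojasiewicz exponents (see Kollár [13]). Giving each squaring its own rows and columns would yield only $2^{\Omega(n)}$. We place $\Omega(n^2)$ successive squarings inside one matrix product. Isolating many scalar products by an ordering argument goes back to Strassen [14]. The additional difficulty here is to feed each output back as the next input with a bounded number of matrix operations.

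Section 2 reduces (1.1) to a smooth problem. Section 3 proves the main results, Section 4 gives two small examples, and Section 5 concludes.

## 2. Notations and preliminaries

Let $\mathcal R_r$ be the manifold of $m\times n$ matrices of rank $r$, on which $\|\cdot\|_p^p$ is analytic. The projection $P_\Omega$ keeps the entries in $\Omega$, and $E_{ij}$ is a matrix unit. We put

$$z=(L,S),\qquad \tau=\lambda_1/\varrho,\qquad \psi(u)=\tau u^p,\qquad \mathcal H(S)=\lambda_2\|S\|_0+\lambda_3\|S\|_{2,0}.$$

The symbol $\asymp$ denotes equality up to positive constant factors.

**Definition 2.1.** *A function $g$ has KŁ exponent $\theta$ at $z^*$ if, for some $c,\epsilon>0$,*

$$\operatorname{dist}(0,\partial g(z))\ge c\,(g(z)-g(z^*))^\theta$$

*whenever $\|z-z^*\|<\epsilon$ and $g(z^*)<g(z)<g(z^*)+\epsilon$. Here $\partial$ is the limiting subdifferential.*

If $L=U\Sigma V^\top$ is a compact SVD, the subdifferential formula of Lewis and Sendov [15] gives

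$$\partial(\tau\|\cdot\|_p^p)(L)=\{U\psi'(\Sigma)V^\top+Z:\ U^\top Z=0,\ ZV=0\}.\tag{2.1}$$

Fix $z^*=(L^*,S^*)$ and let $r=\operatorname{rank}L^*$. Let $\Omega$ be the support of $S^*$ if $\lambda_2>0$, and the union of its nonzero columns if $\lambda_2=0$. Define

$$\mathcal N=\mathcal R_r\times\{S:S=P_\Omega S\},\qquad f(L)=\tfrac12\|P_{\Omega^c}(L-D)\|_F^2+\tau\|L\|_p^p.\tag{2.2}$$

With the coordinate $w=P_\Omega(L+S-D)$, we have on $\mathcal N$ near $z^*$

$$\mathcal M=\varrho f(L)+\tfrac{\varrho}{2}\|w\|_F^2+\mathcal H(S^*).\tag{2.3}$$

**Lemma 2.2.** *For some $\epsilon>0$, the following statements hold when $\|z-z^*\|<\epsilon$.*

(i) *If $\mathcal M(z)<\mathcal M(z^*)+\epsilon$ and $\operatorname{dist}(0,\partial\mathcal M(z))\le1$, then $z\in\mathcal N$.*

(ii) *If $z\in\mathcal N$, then $\operatorname{dist}(0,\partial\mathcal M(z))$ is the norm of the gradient of $\mathcal M|_{\mathcal N}$.*

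*Thus $\mathcal M$ and $\mathcal M|_{\mathcal N}$ have the same KŁ exponents at $z^*$. Moreover, if $z^*$ is a strict local minimizer on $\mathcal N$, then it is one of $\mathcal M$.*

*Proof.* Near $S^*$, a nonzero entry outside $\Omega$ raises $\mathcal H$ by a fixed amount. Near $L^*$, a matrix of rank above $r$ has a small positive singular value, so all its subgradients (2.1) are large. This proves (i).

On $\mathcal N$ we have $\partial\mathcal H(S)=\{Y:P_\Omega Y=0\}$. By (2.1), $\partial\mathcal M$ is therefore the gradient of $\mathcal M|_{\mathcal N}$ plus the whole normal space, which proves (ii).

Finally, truncating $L$ to rank $r$ changes the quadratic term by $O(\sum_{i>r}\sigma_i)$ and saves $\lambda_1\sum_{i>r}\sigma_i^p$. Together with the jump of $\mathcal H$, this proves the last assertion. □

Let $g$ be analytic on a manifold. We call a critical point *Morse–Bott* if it lies on a manifold of critical points whose tangent space there is the kernel of the Hessian. We say that it has *type $K$*, for an even $K\ge4$, if $g-g(0)\asymp\|y\|^2+t^K$ in analytic coordinates $(t,y)$ centered at the point, with $t\in\mathbb R$. By (2.3), both properties pass from $f|_{\mathcal R_r}$ to $\mathcal M|_{\mathcal N}$.

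**Lemma 2.3.** *A Morse–Bott point has KŁ exponent $1/2$. At a point of type $K$, there are coordinates in which $g-g(0)=\|y\|^2+t^K$, and the least KŁ exponent is $1-1/K$.*

*Proof.* The splitting lemma (see [16]) gives coordinates with $g=g(0)+\sum_i\pm y_i^2+g_0(t)$, where the dimension of $t$ is the nullity of the Hessian.

In the Morse–Bott case, $\nabla g_0$ vanishes near $0$, so $g_0=0$ and the exponent is $1/2$.

For type $K$, the Hessian is positive semidefinite with nullity one. Moreover, $K$ is the least power of the distance to $0$ that bounds $g-g(0)$ from below, up to a constant. Hence $g_0=t^K$ after a change of $t$. The gradient then has size $\|y\|+|t|^{K-1}$, which gives the exponent $1-1/K$. The line $y=0$ shows that it is least. □

We next compute a Hessian. For a matrix $R$, put $g_R(L)=\tau\|L\|_p^p-\langle R,L\rangle$ on $\mathcal R_r$. A point $L$ is critical for $g_R$ exactly when $R$ belongs to (2.1). In suitable orthonormal bases we then have

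$$L=\operatorname{Diag}(s_i),\qquad R=\operatorname{Diag}(q_i),$$

with $q_i=\psi'(s_i)>0$ for $i\le r$, and $s_i=0\le q_i$ for $i>r$. Quantities with out-of-range indices are read as zero.

**Lemma 2.4.** *In these bases, the Hessian of $g_R$ at $L$ is*

$$
\mathcal B(H,H)=\sum_{i\le r}\psi''(s_i)H_{ii}^2+\frac12\sum_{i\le r,\ j>i}\left[\frac{q_i-q_j}{s_i-s_j}(H_{ij}+H_{ji})^2+\frac{q_i+q_j}{s_i+s_j}(H_{ij}-H_{ji})^2\right],\tag{2.4}
$$

*where the first quotient is $\psi''(s_i)$ if $s_i=s_j$. Its kernel is the tangent space of the orbit of $L$ under the pairs of orthogonal transformations that fix $R$.*

*Proof.* Replace $\psi$ by a smooth even function that vanishes near $0$ and agrees with $\psi$ near $s_1,\dots,s_r$. This extends $g_R$ smoothly off $\mathcal R_r$. Apply the divided-difference formula for matrix functions [17, Section V.3] to $\left(\begin{smallmatrix}0&L\\L^\top&0\end{smallmatrix}\right)$. It shows that the Hessian of the extension is (2.4) with $q_j$ replaced by $0$ for $j>r$.

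A curve in $\mathcal R_r$ with velocity $H$ has acceleration $2\sum_{i\le r}H_{ji}H_{ij}/s_i$ in position $(j,j)$ for $j>r$. This adds $-2\sum_{i\le r<j}q_jH_{ij}H_{ji}/s_i$ and yields (2.4).

Since $\psi''<0$, the kernel is spanned by the matrices $E_{ij}+E_{ji}$ with $i\le r<j$ and $q_i=q_j$. Each is generated by rotating the $i$th and $j$th singular pairs together, which fixes $R$. Conversely, the orbit consists of critical points, so its tangent space lies in the kernel. □

## 3. KŁ exponents and convergence analysis

### 3.1. Scheme of the APGP algorithm

For step sizes $0<\gamma_1,\gamma_2<1/\varrho$, Algorithm 1 of [1] is

$$
\begin{aligned}
L^{k+1}&\in\operatorname{Prox}_{\gamma_1\lambda_1\|\cdot\|_p^p}\big(L^k+\gamma_1\varrho(D-L^k-S^k)\big),\\
S^{k+1}&\in\operatorname{Prox}_{\gamma_2\mathcal H}\big(S^k+\gamma_2\varrho(D-L^{k+1}-S^k)\big).
\end{aligned}
$$

As in the analysis of [1], the proximal maps are evaluated exactly. We use two facts from [1, Section 3.2], which also follow from [2,3] and remain valid for $\lambda_2=0$. First, for some $C_0>0$,

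$$\|z^{k+1}-z^k\|^2+\operatorname{dist}(0,\partial\mathcal M(z^{k+1}))^2\le C_0\big(\mathcal M(z^k)-\mathcal M(z^{k+1})\big).\tag{3.1}$$

Second, if $\mathcal M$ is a KŁ function, the iterates converge to a critical point at the rates recalled in Section 1. The KŁ property holds here by Lemma 2.2 and analyticity.

### 3.2. Linear convergence

**Theorem 3.1.** *Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^\ell$ be any linear map. For almost every $b\in\mathbb R^\ell$, all critical points of*

$$f_b(L)=\tfrac12\|\mathcal AL-b\|^2+\tau\|L\|_p^p$$

*on all manifolds $\mathcal R_r$ are Morse–Bott. Consequently, for almost every $D$, $\mathcal M$ has KŁ exponent $1/2$ at every critical point, and APGP converges R-linearly from every initial point.*

*Proof.* A point $L$ is critical for $f_b$ exactly when it is critical for $g_R$, where $R=\mathcal A^*y$ and $y=b-\mathcal AL$. The Hessian of $f_b$ is then

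$$\mathcal B(H,H')+\langle\mathcal AH,\mathcal AH'\rangle.\tag{3.2}$$

By semialgebraic stratification, $\mathbb R^\ell$ is a finite union of smooth manifolds $\mathcal Y$ on which the nonzero singular values of $\mathcal A^*y$ have constant multiplicities. On each $\mathcal Y$, the distinct nonzero singular values $q_a$ and their singular subspaces depend smoothly on $y$. By (2.1), the critical points of $g_R$ are

$$L=\sum_a\frac{(\psi')^{-1}(q_a)}{q_a}\,RQ_a,$$

where $Q_a$ projects orthogonally onto a subspace of the $a$th right singular space.

Fix the ranks of the $Q_a$. The resulting pairs $(y,L)$ form a smooth bundle $\mathcal C$ over $\mathcal Y$. Its fiber $\mathcal O_y$ is a product of Grassmannians, and is the orbit in Lemma 2.4. There are finitely many such bundles. By Sard's theorem, almost every $b$ is a regular value of all the maps

$$\Psi:\mathcal C\to\mathbb R^\ell,\qquad \Psi(y,L)=y+\mathcal AL.$$

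Fix such a $b$, and let $\Psi(y,L)=b$.

*Step 1: the kernel of the Hessian.* Differentiating the criticality condition along a tangent vector $(\dot y,\dot L)$ of $\mathcal C$ gives $\mathcal B(\dot L,H)=\langle\dot y,\mathcal AH\rangle$ for all $H\in T_L\mathcal R_r$. If $H$ is in the kernel of (3.2), then

$$\langle\dot y+\mathcal A\dot L,\mathcal AH\rangle=\mathcal B(\dot L,H)+\langle\mathcal A\dot L,\mathcal AH\rangle=0.$$

Since $d\Psi$ is onto, $\mathcal AH=0$, and hence $H\in\ker\mathcal B$. By Lemma 2.4, the kernel of (3.2) equals $T_L\mathcal O_y\cap\ker\mathcal A$.

*Step 2: a manifold of critical points.* On $\mathcal C$, the value $g_{\mathcal A^*y}(L)$ depends only on $y$. By criticality, its derivative in a direction $\dot y\in T_y\mathcal Y$ is $-\langle\dot y,\mathcal AL\rangle$. This number is therefore the same at all points of $\mathcal O_y$. Thus $\mathcal A$ maps $\mathcal O_y$ into the affine space $\mathcal AL+(T_y\mathcal Y)^\perp$, which has dimension $\ell-\dim\mathcal Y$.

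The fiber has codimension $\dim\mathcal Y$ in $\mathcal C$, so surjectivity of $d\Psi$ gives

$$\dim\mathcal A(T_L\mathcal O_y)\ge\ell-\dim\mathcal Y.$$

Hence $\mathcal A|_{\mathcal O_y}$ is a submersion into this affine space at $L$. It follows that $\{L'\in\mathcal O_y:\mathcal AL'=\mathcal AL\}$ is locally a manifold with tangent space $T_L\mathcal O_y\cap\ker\mathcal A$. All its points are critical for $f_b$, so $L$ is Morse–Bott.

For (1.1), apply this result to the finitely many maps $P_{\Omega^c}$, and use Lemmas 2.2 and 2.3. □

The group-sparse model needs no exceptional set.

**Theorem 3.2.** *Let $\lambda_2=0$ and let $D$ be arbitrary. Then $\mathcal M$ has KŁ exponent $1/2$ at every local minimizer. If $\gamma_1\varrho>p/2$, APGP converges R-linearly from every initial point.*

*Proof.* At a critical point, $\Omega$ is a union of columns and $R=P_{\Omega^c}(D-L)$ belongs to (2.1). Since $U^\top R=\psi'(\Sigma)V^\top$, the matrix $L$ also vanishes on these columns. Diagonalize $L$ and $R$ within the remaining $n'$ columns. Then $d_i=s_i+q_i$ are the singular values of $P_{\Omega^c}D$.

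In (2.4), the terms with $j>\min\{m,n'\}$ are positive definite, because $q_j=0$. For the other terms, the loss adds $1$ to $\psi''(s_i)$ and to each quotient. So the only coefficients that can vanish are

$$1+\psi''(s_i)\qquad\text{and}\qquad\frac{d_i-d_j}{s_i-s_j}\quad(s_i\ne s_j).$$

A zero of the second kind corresponds to a rotation that fixes $P_{\Omega^c}D$ and preserves $f$. Hence $L$ is Morse–Bott unless $1+\psi''(s_i)=0$ for some $i\le r$.

At a local minimizer, $s_i$ locally minimizes $\frac12(u-d_i)^2+\psi(u)$. The third derivative of this function is nonzero, so its second derivative cannot vanish.

At a limit of APGP, the thresholding formula [1, Lemma 2.2] gives $s_i^{2-p}\ge2\gamma_1\lambda_1(1-p)$. Therefore $1+\psi''(s_i)\ge1-p/(2\gamma_1\varrho)>0$. □

### 3.3. An upper bound for the exponent

D'Acunto and Kurdyka [12] proved the following estimate. Near a critical point $x^*$, a real polynomial $P$ of degree $d\ge2$ in $\nu$ variables satisfies $\|\nabla P\|\ge c|P-P(x^*)|^\theta$ with $1/(1-\theta)=d(3d-3)^{\nu-1}$.

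**Theorem 3.3.** *If $p=a/b$ with positive integers $a<b$, then $\mathcal M$ has KŁ exponent $1-(6b)^{-4mn}$ at every critical point.*

*Proof.* The case $r=0$ follows from (2.3). For $r\ge1$, parametrize $\mathcal R_r$ locally by the submersion $L=AB^\top$, where $A$ and $B$ have $r$ columns. For $r\times r$ matrices $Y,\Lambda$, define

$$P=\tfrac12\|P_{\Omega^c}(AB^\top-D)\|_F^2+\tau\operatorname{Tr}Y^a+\langle\Lambda,\,Y^{2b}-A^\top AB^\top B\rangle.$$

This polynomial has degree $2b+1$ and at most $4mn$ variables.

Take $Y$ to be the principal $2b$th root of $A^\top AB^\top B$. Its eigenvalues are positive, so the derivative of $Y\mapsto Y^{2b}$ is invertible. Thus $\nabla_YP=0$ determines $\Lambda$ smoothly. With these choices,

$$P=f(AB^\top),\qquad \nabla P=\big(\nabla_{A,B}f(AB^\top),0,0\big).$$

The estimate of [12] therefore passes to $f|_{\mathcal R_r}$. The exponent exceeds $1/2$, so adding the squares in (2.3) preserves it. □

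### 3.4. A matching lower bound

The construction has three parts. We first realize the orthogonal group as a set of minimizers. We then encode matrix equations by prescribing entries of an orthogonal matrix. Finally, we give a short system of matrix equations that performs quadratically many squarings.

Let $2r\le\min\{m,n\}$, and split the leading $2r\times2r$ submatrix of $L$ into $r\times r$ blocks $L_{11},L_{12},L_{21},L_{22}$. Let $\Omega_0$ consist of the positions of $L_{12}$ and $L_{21}$. Smaller matrices are padded with zeros.

**Lemma 3.4.** *For sufficiently large $d$, there is $s>0$ such that the global minimizers of*

$$f_0(L)=\tfrac12\|P_{\Omega_0^c}(L-dI_{2r})\|_F^2+\tau\|L\|_p^p$$

*are exactly the matrices*

$$L(X)=s\begin{pmatrix}I&X\\X^\top&I\end{pmatrix},\qquad X\in O(r).$$

*At each of them, the kernel of the Hessian of $f_0|_{\mathcal R_r}$ is the tangent space of this family.*

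*Proof.* Zeroing the entries outside the leading submatrix increases no singular value and reduces the loss. To find the minimizers, we may therefore assume $m=n=2r$.

Let $a_i$ and $b_i$ be the decreasingly ordered singular values of $L_{11}$ and $L_{22}$. Write $L=FG^\top$ with $F^\top F=G^\top G=\operatorname{Diag}\sigma(L)$. Split $F$ and $G$ into two row blocks and put $P_j=\frac12(F_j^\top F_j+G_j^\top G_j)$.

Then $P_1+P_2=\operatorname{Diag}\sigma(L)$, and the Bhatia–Kittaneh inequality [18] gives $\sigma_i(F_jG_j^\top)\le\sigma_i(P_j)$. By Ky Fan's inequality, $\sigma(L)$ is majorized by $\sigma(P_1)+\sigma(P_2)$. Strict concavity now yields

$$\|L\|_p^p\ge\sum_{i\le r}(a_i+b_i)^p,\tag{3.3}$$

with equality only if $\sigma(L)=(a_1+b_1,\dots,a_r+b_r,0,\dots,0)$.

Also, $\|L_{11}-dI\|_F^2\ge\sum_i(a_i-d)^2$, with equality only if $L_{11}$ is symmetric positive semidefinite. The same holds for $L_{22}$. With $u_i=(a_i+b_i)/2$, we obtain

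$$f_0(L)\ge\sum_{i\le r}\Big[(u_i-d)^2+\psi(2u_i)+\tfrac14(a_i-b_i)^2\Big].$$

For large $d$, the function $(u-d)^2+\psi(2u)$ has a unique minimizer $s$ on $[0,\infty)$, and $q:=d-s=\psi'(2s)<s$. Every $L(X)$ attains the resulting bound.

Conversely, equality forces $L_{11}=L_{22}=sI$, and $L$ must have exactly $r$ nonzero singular values, all equal to $2s$. Then $\operatorname{Tr}L=\sum_i\sigma_i(L)$, so $L/(2s)$ is an orthogonal projector. This gives $L=L(X)$ with $X\in O(r)$.

By symmetry, it suffices to compute the Hessian at $X=I$. Directions outside the leading submatrix contribute separate positive terms by (2.4). Within it, conjugate by $\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$, so that tangent vectors take the form $\left(\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right)$. By (2.4) and (3.2) with $R=qI_{2r}$, the Hessian is

$$\tfrac12\|A\|_F^2+\tfrac12\|B+C\|_F^2+\frac q{2s}\Big(\|A_{\rm skew}\|_F^2-(1-p)\|A_{\rm sym}\|_F^2+\|B-C^\top\|_F^2\Big).$$

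As $q<s$, its kernel is $\{A=0,\ C=-B=B^\top\}$, which has the dimension of $O(r)$. □

We say that an analytic system *cuts out a curve* $x(t)$ if its solutions near $x(0)$ are exactly the points of this analytic curve, and $x'(0)\ne0$ spans the kernel of its linearization. This property is preserved when we adjoin new unknowns and equally many equations whose Jacobian in the new unknowns is invertible.

A *block system of order $\kappa$* has real $\kappa\times\kappa$ unknowns, each with a prescribed and possibly empty set of zero entries. Its equations have the form $\sum_lA_l^\top B_l=0$. Each letter is a constant matrix or an unknown, and no unknown occurs twice in one equation. The *length* is the total number of letters.

**Lemma 3.5.** *Suppose that a block system of order $\kappa$ cuts out a curve. Then there are $r\le C\kappa$, $X^*\in O(r)$ and a set of positions $\mathcal P$ such that*

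$$X^\top X=I,\qquad X_{ij}=X^*_{ij}\quad((i,j)\in\mathcal P)\tag{3.4}$$

*cuts out a curve $X(t)$ with $X(0)=X^*$. Every entry of every unknown appears in $X(t)$, up to a nonzero constant factor. The constant $C$ depends only on the length.*

*Proof.* We build a matrix $F$ from $\kappa\times\kappa$ blocks. Blocks not mentioned are zero.

(a) For each equation, create two block columns. For each term $A_l^\top B_l$, create a block row with $A_l$ in the first column and $B_l$ in the second. Treat each occurrence of an unknown as a separate free block. Orthogonality of the two columns is the given equation.

(b) For each unknown $U$, create a block row and a block column that meet in $-U^\top$, with its prescribed zeros. For each occurrence $U'$ of $U$, put $I$ where the row of $U'$ meets the new column, and where the column of $U'$ meets the new row. Orthogonality of the new column and the column of $U'$ says that $U'=U$. The equations in (a) are unchanged, because $U$ occurs at most once in each.

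(c) For every remaining pair of block columns, create a block row with $I$ in one column and a free block in the other. Orthogonality of this pair determines the free block, and the row affects no other pair.

Thus pairwise orthogonality of the block columns of $F$ is the original system with further unknowns adjoined as described above.

Choose $\epsilon>0$ with $\epsilon\|F\|_2<1$ at the base point, and put

$$X=\begin{pmatrix}\epsilon F&T_2\\T_1&Y\end{pmatrix}.$$

Here $T_1$ is block diagonal with upper triangular blocks, $T_2$ is upper triangular, and $Y$ is free. Let $\mathcal P$ be the positions of all constant entries of $X$.

The equation $X^\top X=I$ says that the block columns of $F$ are pairwise orthogonal and that

$$T_1^\top T_1=I-\epsilon^2F^\top F,\qquad Y=-\epsilon T_1^{-\top}F^\top T_2,\qquad T_2^\top\big(I+\epsilon^2FT_1^{-1}T_1^{-\top}F^\top\big)T_2=I.$$

Choose positive diagonals for $T_1$ and $T_2$ at the base point. Cholesky factorization is an analytic diffeomorphism, so these equations determine $T_1,Y,T_2$ with invertible Jacobian. □

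**Lemma 3.6.** *For every integer $h\ge1$, there is a block system of order $8h$, with length bounded independently of $h$, that cuts out a curve along which some entry vanishes to order exactly $2^N$, where $N\ge2h^2$.*

*Proof.* Copies, sums, products, transposes and multiplication by constant matrices can each be expressed by a bounded number of new unknowns and equations. So can an entrywise mask: write $U=V+V'$ with complementary zero patterns. In every case the Jacobian in the new unknowns is invertible. Treating a complex matrix as a pair of real matrices, we may use a bounded number of these operations over $\mathbb C$.

*Step 1: a basis indexed by real numbers.* Let $\kappa=8h$, $\omega=e^{2\pi\mathrm i/\kappa}$ and $\phi=(1+\sqrt5)/2$. Let $W_1=\operatorname{Diag}(1,\omega,\dots,\omega^{\kappa-1})$, and let $W_\phi$ be the cyclic shift with $W_1W_\phi=\omega W_\phi W_1$. For integers $i,j$, put

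$$W_{i+j\phi}=W_1^iW_\phi^j.$$

Indexed by $\mathbb Z[\phi]$ modulo $\kappa$, these matrices form a basis of $\mathbb C^{\kappa\times\kappa}$. They satisfy $W_aW_b\doteq W_{a+b}$, where $\doteq$ means equality up to a scalar of modulus one.

Choose $\zeta$ with $(\zeta W_1W_\phi)^\kappa=I$. The assignment

$$T(W_1)=W_\phi,\qquad T(W_\phi)=\zeta W_1W_\phi$$

respects the defining relations $W_1^\kappa=W_\phi^\kappa=I$ and $W_1W_\phi=\omega W_\phi W_1$ when the order of products is reversed. It thus extends to an anti-automorphism of the matrix algebra. By the Skolem–Noether theorem, $T(Z)=GZ^\top G^{-1}$ for a constant matrix $G$, so $T$ and $T^{-1}$ are available operations. Since $\phi^2=1+\phi$,

$$T(W_a)\doteq W_{\phi a}.$$

For a set $\mathcal E=\{i+j\phi:i\in I,\ j\in J\}$, let $\Pi_{\mathcal E}$ keep the basis elements indexed by $\mathcal E$. This operation is also available. Indeed, $W_{i+j\phi}$ is supported on the $j$th cyclic diagonal, so selecting $j$ is a mask. Selecting $i$ is a mask conjugated by $T$, because $\phi^{-1}(i+j\phi)=(j-i)+i\phi$.

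*Step 2: a successor map.* Consider the subsets of the real line

$$\Gamma=\{i+j\phi:\ i\in\mathbb Z,\ 0\le j<h\},\qquad \mathcal Q=\{i+j\phi\in\Gamma:\ |i|\le2h\}.$$

Let $a^+$ be the successor of $a$ in $\Gamma$. By periodicity, the gap $a^+-a$ depends only on $j$. By the three-distance theorem [19], it takes at most three values $\delta$. Each set

$$\mathcal Q_\delta=\{a\in\mathcal Q:\ a^+=a+\delta\in\mathcal Q\}$$

has the product form required in Step 1.

Let $0=a_0<a_1<\dots<a_N$ be the longest run of consecutive points of $\Gamma$ that starts at $0$ and stays in $\mathcal Q$. The $2h^2+1$ points of $\Gamma\cap[0,2h]$ lie in $\mathcal Q$, so $N\ge2h^2$.

*Step 3: repeated squaring.* Define the quadratic map

$$\Phi(Z)=\sum_\delta W_\delta\,\Pi_{\mathcal Q_\delta}\big(T^{-2}(Z\,T(Z))\big).$$

Let $Z=\sum_{\nu=0}^Nx_\nu W_{a_\nu}$. A product $x_\mu x_{\mu'}$ survives $\Pi_{\mathcal Q_\delta}$ exactly when

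$$a_\mu+\phi a_{\mu'}\equiv\phi^2c\pmod\kappa\qquad\text{for some }c\in\mathcal Q_\delta.$$

Both integer coordinates of the difference of the two sides have absolute value less than $8h$. The congruence is therefore an equality.

As $1+\phi=\phi^2$, the point $c$ is a convex combination of $a_\mu$ and $a_{\mu'}$ with positive weights. Hence $c=a_\nu$ for some $\nu<N$, and either $\mu=\mu'=\nu$ or $\max\{\mu,\mu'\}>\nu$. Multiplication by $W_\delta$ moves this term to $W_{a_{\nu+1}}$.

For such $Z$, the equation $Z=tI+\Phi(Z)$ thus reads

$$x_0=t,\qquad x_{\nu+1}=\epsilon_\nu x_\nu^2+\sum_{\max\{\mu,\mu'\}>\nu}c_{\nu\mu\mu'}\,x_\mu x_{\mu'},\qquad|\epsilon_\nu|=1.$$

Substitute $x_\nu=t^{2^\nu}v_\nu$. In every term of the sum, $2^\mu+2^{\mu'}>2^{\nu+1}$. The system becomes

$$v_0=1,\qquad v_{\nu+1}=\epsilon_\nu v_\nu^2+t\,P_\nu(t,v),$$

with polynomials $P_\nu$. At $t=0$ it has a solution with all $|v_\nu|=1$, and its Jacobian is unit triangular. The implicit function theorem gives an analytic solution $Z(t)$ in which $x_\nu$ has order exactly $2^\nu$. Since $\Phi$ is quadratic, $Z(t)$ is the only small solution of $Z=tI+\Phi(Z)$ among all complex matrices.

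Finally, consider the equation

$$Z=\operatorname{Re}\big(\Pi_{\{0\}}Z\big)+\Phi(Z).$$

Its small solutions are exactly the $Z(t)$ with $t$ real, and its linearization has kernel $\mathbb RI$. So it cuts out a curve. Adjoin the unknown $\Pi_{\{a_N\}}Z=x_N(t)W_{a_N}$. Its real or imaginary part has an entry of order exactly $2^N$. The number of operations used is bounded independently of $h$. □

We can now prove the main lower bound.

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. Let $0<p<1$, let $\varrho,\lambda_1,\lambda_2,\lambda_3>0$, and let $\min\{m,n\}\ge4$. Then there are a matrix $D$, a strict local minimizer $z^*$ of (1.1), and an even integer*

$$K\ge\max\big\{4,\ 2^{c\min\{m,n\}^2}\big\}$$

*for which the following statements hold.*

(i) *The least KŁ exponent of $\mathcal M$ at $z^*$ is $1-1/K$.*

(ii) *If $\lambda_2$ exceeds a threshold depending only on $p,\varrho,\lambda_1,m,n$, then $z^*$ is a global minimizer. In that case, for all admissible step sizes, there are initial points arbitrarily close to $z^*$ from which APGP satisfies*

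$$\|z^k-z^*\|\asymp k^{-1/(K-2)}\qquad(k\to\infty).$$

*Proof.* (i) Apply Lemmas 3.5 and 3.6 with the largest $h$ such that $16Ch\le\min\{m,n\}$. We obtain a system (3.4) with $2r\le\min\{m,n\}$ that cuts out a curve $X(t)$. There is a position $e\notin\mathcal P$ at which $X_e(t)-X_e^*$ has order $K/2$, where $K=2^{N+1}\ge2^{2h^2+1}$.

If there is no such $h\ge1$, take $r=2$, $\mathcal P=\emptyset$, the rotation $X(t)$ through angle $t$, and $e=(1,1)$. This gives $K=4$, which suffices for a small enough $c$.

With $d$ and $s$ from Lemma 3.4, define

$$f_1=f_0+\frac12\sum_{(i,j)\in\mathcal P}\big((L_{12})_{ij}-sX_{ij}^*\big)^2,\qquad f=f_1+\frac12\big((L_{12})_e-sX_e^*\big)^2.$$

This $f$ has the form (2.2), where $\Omega$ is $\Omega_0$ with the positions $\mathcal P\cup\{e\}$ of $L_{12}$ removed. It fixes $D$ on $\Omega^c$. Give all entries of $D$ on $\Omega$ a large value $\Delta$. Put $L^*=L(X^*)$ and $S^*=P_\Omega(D-L^*)$. Then $S^*$ has support $\Omega$, and $L^*$ minimizes $f$ globally.

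The function $f_1$ is minimal along the curve $L(X(t))$. By Lemmas 3.4 and 3.5, the kernel of its Hessian on $\mathcal R_r$ at $L^*$ is the tangent line of this curve. In coordinates $(t,y)$ in which the curve is $\{y=0\}$, we therefore have

$$f_1-f_1(L^*)\asymp\|y\|^2,\qquad (L_{12})_e-sX_e^*=c_1t^{K/2}(1+O(t))+O(\|y\|),$$

with $c_1\ne0$. Hence $f-f(L^*)\asymp\|y\|^2+t^K$. Lemmas 2.2 and 2.3 show that $z^*$ is a strict local minimizer and prove (i).

(ii) Suppose $\lambda_2>\varrho f(L^*)$, and let $\mathcal M(L,S)\le\mathcal M(z^*)$. Then $L$ and $D-L-S$ are bounded independently of $\Delta$. For large $\Delta$, the support of $S$ must contain $\Omega$. A strictly larger support would cost at least $\mathcal H(S^*)+\lambda_2>\mathcal M(z^*)$. So the support equals $\Omega$, and

$$\mathcal M(L,S)\ge\varrho f(L)+\mathcal H(S^*)\ge\mathcal M(z^*).$$

Thus $z^*$ is a global minimizer.

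By Lemma 2.3, choose a chart of $\mathcal N$ in which $E:=\mathcal M-\mathcal M(z^*)=\|y\|^2+t^K$. Start APGP at $y_0=0$ with $t_0\ne0$ small. Global minimality gives $0\le E_k\le E_0$, so both terms on the left of (3.1) are at most $C_0E_0$.

A point of the chart with $E\le E_0$ lies within $O(|t_0|)$ of $z^*$. By Lemma 2.2(i) and induction, all iterates stay in a compact part of the chart, with $|t_k|\le|t_0|$. They converge to its only critical point, $z^*$. The upper bound $O(k^{-1/(K-2)})$ follows from (i) and [1, Theorem 3.5].

For the lower bound, (3.1) and Lemma 2.2(ii) give a constant $C_1$, independent of $t_0$, such that

$$|t_{k+1}-t_k|^2+\|y_{k+1}\|^2\le C_1(E_k-E_{k+1}).\tag{3.5}$$

We claim that $t_k\ne0$ and $E_k\le2t_k^K$ for all $k$. This holds for $k=0$. If it holds for $k$, then $|t_{k+1}-t_k|\le\sqrt{2C_1}\,|t_k|^{K/2}$. Since $K\ge4$ and $t_0$ is small, this implies

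$$|t_k|\le2|t_{k+1}|,\qquad t_k^K\le\Big(1+\frac1{2C_1}\Big)t_{k+1}^K.$$

Substituting $\|y_{k+1}\|^2=E_{k+1}-t_{k+1}^K$ in (3.5), we obtain

$$E_{k+1}\le\frac{C_1E_k+t_{k+1}^K}{1+C_1}\le2t_{k+1}^K,$$

which proves the claim.

For large $k$, let $i<k$ be the last index with $|t_i|>2|t_k|$. Then $|t_i|\le2|t_{i+1}|\le4|t_k|$. By (3.5) and the Cauchy–Schwarz inequality,

$$t_k^2\le|t_i-t_k|^2\le C_1kE_i\le2C_1k\,(4t_k)^K.$$

Therefore $|t_k|\ge c_2k^{-1/(K-2)}$ for some $c_2>0$. □

## 4. Explicit examples

The exponent exceeds $1/2$ already in very small problems.

**Example 4.1 (one corrupted entry).** Let $q=\tau p$ be small, and take

$$D=\begin{pmatrix}1+q&0\\1&\sqrt{q(1+q)}\end{pmatrix},\qquad L^*=E_{11},\qquad S^*=E_{21}.$$

For $L=(1+\alpha)(1,u)^\top(1,v)$, the quadratic part of $f$ is

$$\tfrac12\big(1-(1-p)q\big)\alpha^2+\tfrac12\big(\sqrt q\,u-\sqrt{1+q}\,v\big)^2.$$

Along $(u,v)=t(\sqrt{1+q},\sqrt q)$, the coefficient of $t^4$ in $f$ is $(2+p)q/8+O(q^2)$, and that of $\alpha t^2$ is $O(q)$. Since $f$ is even in $(u,v)$, eliminating the two nondegenerate variables changes the quartic coefficient only by $O(q^2)$.

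For small $q$, the point $(L^*,S^*)$ is thus a strict local minimizer with least exponent $3/4$. In particular, the quadratic growth theorem of [4] does not extend to matrices, even at isolated minimizers.

**Example 4.2 (a slow global minimizer).** The case $r=2$ of Theorem 3.7 gives

$$D=\begin{pmatrix}d&0&s&\Delta\\0&d&\Delta&\Delta\\\Delta&\Delta&d&0\\\Delta&\Delta&0&d\end{pmatrix}.$$

Along the rotations $X(t)$, the Schatten term is constant and $f-f(L^*)=\frac{s^2}{2}(1-\cos t)^2$. For large $\lambda_2$ and then large $\Delta$, APGP has orbits that converge to a global minimizer at the exact rate $k^{-1/2}$.

## 5. Conclusion

APGP converges linearly for almost every data matrix, and the group-sparse model has exponent $1/2$ at all local minimizers. Adding the $\ell_0$ penalty raises the worst value of $1/(1-\theta)$ at local minimizers from $2$ to $2^{\Theta(n^2)}$ for square matrices and rational $p$. The sublinear estimate of [1, Theorem 3.5] is attained exactly. We have not proved the upper bound for irrational $p$, and our two bounds do not match when $m$ and $n$ have different orders.
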